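# A sharp sampling threshold for low Tucker rank tensor completion with smoothness regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Image and video completion models often add a smoothness penalty to a low rank objective. We determine how many entries the basic model of this kind needs. For an $m$th order tensor of side $n$, the model minimizes the sum of the Tucker ranks plus the $\ell_p$ energy of the periodic $s$th differences, subject to $N$ noiseless, uniformly random entries. Suppose that the tensor discretizes a fixed smooth, periodic, nonconstant function of finite Tucker rank. If $ps<m$, the global minimizers pass from failure to consistency when $N$ is of order $n^{1-ps/m}$, polynomially below what either term needs alone. If $ps\ge m$, any $N\to\infty$ suffices. For $p=2$ and $2s<m$, we identify the limit problem at the threshold, which contains an explicit $L^{2/m}$ data term, and we obtain the exact threshold constant. Below this constant the error stays away from zero. Above it the Tucker rank is found exactly, and the root mean square error is $O(N^{-s})$ up to logarithms. Finally, moving the quadratic penalty to the factor matrices, with Frobenius penalties on the core and factors, removes the threshold.

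**KEYWORDS**

sampling threshold, smoothness, tensor completion, total variation, Tucker rank

## 1 | INTRODUCTION

Color images, videos and medical scans are naturally stored as tensors, and their entries are often only partly available. Low rank tensor completion tries to restore the rest [1, 2]. For the Tucker rank, the basic model is

$$
\min_{\mathcal X}\ \sum_{i=1}^m \operatorname{rank}(X_{(i)})\quad\text{s.t.}\quad P_\Omega(\mathcal X)=P_\Omega(\overline{\mathcal X}), \tag{1}
$$

where $\overline{\mathcal X}$ is the underlying tensor, $X_{(i)}$ is the mode-$i$ unfolding, and $P_\Omega$ keeps the observed entries.

Visual data also vary slowly in space and time. Many methods therefore add a penalty on differences, either quadratic or of total variation type [3–5]. Yu, Zhang, Chen and Qi [3] rewrote (1) in terms of the ranks of square factor matrices, and considered a quadratic penalty on the second differences of $\mathcal X$. To save computation, they then put this penalty on the factor matrices instead. Their experiments show a clear benefit from smoothing. This raises two questions. How many entries do the two priors need together? Is the replacement only a computational convenience?

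The existing theory does not answer them. Wang et al. [6] pointed out that additive low rank and smoothness models lack exact recovery guarantees, and proved one for a different, fused regularizer under incoherence assumptions. References 7 and 8 give error bounds for penalized estimators with noisy data. For Gaussian measurements, Oymak et al. [9] showed that a sum of norms is essentially no better than its best term. Smooth rank one functions can be recovered at the univariate rate when the sample points may be chosen [10, 11].

It is also known that a smoothness penalty alone can fail, because thin spikes fit sparse data at little cost [12, 13]. In the related theory of perforated domains, the critical density produces an additional quadratic term in the limit, the "strange term" of Cioranescu and Murat [14]. Closest to our setting, Karakasis and Sidiropoulos [15] observed that low rank tensor product models can also interpolate with very small Dirichlet energy. To our knowledge, neither the threshold nor the limit problem has been determined in the presence of a rank term.

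In this article, we study the model

$$
\min_{\mathcal X}\ J(\mathcal X):=\sum_{i=1}^m \operatorname{rank}(X_{(i)})+\beta E_p(\mathcal X)\quad\text{s.t.}\quad P_\Omega(\mathcal X)=P_\Omega(\overline{\mathcal X}). \tag{2}
$$

Here $\beta>0$ is fixed, and $E_p$ is the normalized $\ell_p$ energy of the periodic $s$th differences in all modes. Total variation is the case $s=p=1$. Up to scaling and boundary rows, the tensor penalty considered in Reference 3 is the case $s=p=2$.

Let $\overline{\mathcal X}$ discretize a fixed smooth, periodic, nonconstant function of finite Tucker rank on a grid of side $n$, and let $N$ uniformly random entries be observed exactly. For $ps<m$, the sample sizes required for consistency are as follows.

| Objective | Required order of $N$ |
|---|---|
| Ranks only | at least $n$ |
| Energy only | at least $n^{m-ps}$ |
| Ranks and energy, model (2) | $n^{1-ps/m}$ |
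| Ranks and factor energy, $p=2$ | any $N\to\infty$ |

Thus the rank term lowers the requirement $n^{m-ps}$ to its $m$th root. The upper bound comes from a sampling inequality for all tensors of bounded Tucker rank, which needs no incoherence or singular value assumption (Theorem 1).

For $p=2$ and $2s<m$ we describe the transition exactly. At the threshold, a minimizer divides its rank between a smooth part and a lattice of spikes. The spikes turn the interpolation constraint into an $L^{2/m}$ data term with an explicit coefficient (Theorem 3). This gives the exact threshold constant, at which the error drops from order one to $N^{-s}$ up to logarithms (Theorem 4). All these results concern global minimizers. We do not claim an algorithm for the nonconvex problem (2).

The rest of the article is arranged as follows. Section 2 gives notation and three lemmas. Section 3 finds the order of the threshold. Section 4 derives the limit problem and the threshold constant. Section 5 treats the factor penalty, and Section 6 concludes.

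## 2 | PRELIMINARY KNOWLEDGE ON SMOOTH TENSORS

Fix integers $m\ge2$ and $s\ge1$, and a number $1\le p<\infty$. Vectors are indexed by the cycle $\mathbb Z_n$, and tensors by $\mathbb Z_n^m$. Put

$$
(\Delta v)(x)=v(x+1)-v(x),\qquad D=n\Delta .
$$

Norms and inner products are averages. For example, $\|\mathcal X\|_p^p=n^{-m}\sum_x|\mathcal X(x)|^p$. We use this notation also for exponents below one, and write $\|\cdot\|=\|\cdot\|_2$. The energy is

$$
E_p(\mathcal X)=\sum_{i=1}^m\|\mathcal X\times_iD^s\|_p^p,\qquad E=E_2,
$$

where $\times_i$ is the mode-$i$ product. The samples $x^1,\dots,x^N$ are independent and uniform on $\mathbb Z_n^m$, and $\Omega$ is their set. Define

$$
N_*=\max\{1,\ n^{1-ps/m}\}.
$$

Constants $C,c_0$ are positive, may change from line to line, and never depend on $n$ or $N$. We identify a tensor with a step function on the torus $\mathbb T^m=(\mathbb R/\mathbb Z)^m$.

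**Definition 1.** For $u\in L^2(\mathbb T^m)$, let $\rho_i(u)$ be the rank of the integral operator obtained by separating the $i$th variable from the others. The Tucker rank of $u$ is $\rho(u)=(\rho_1(u),\dots,\rho_m(u))$. We put

$$
|\rho(u)|=\sum_i\rho_i(u),\qquad E_p(u)=\sum_i\|\partial_i^su\|_p^p,\qquad J(u)=|\rho(u)|+\beta E_p(u).
$$

For a tensor, $\rho_i(\mathcal X)=\operatorname{rank}(X_{(i)})$, and $E_p$ and $J$ always have their discrete meaning.

**Assumption 1.** We have $\overline{\mathcal X}(x)=f(x/n)$, where $f\in C^\infty(\mathbb T^m)$ is fixed, nonconstant and of finite Tucker rank.

Under this assumption, $\rho(\overline{\mathcal X})=\rho(f)$ for large $n$, and $J(\overline{\mathcal X})\to J(f)$. Limits are taken as $n\to\infty$, with $N$ depending on $n$.

We recall three standard facts.

1. Applying $\|v-\operatorname{mean}v\|_p\le\|Dv\|_p$ repeatedly, mode by mode, gives
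$$
\|\mathcal X-\operatorname{mean}\mathcal X\|_p\le CE_p(\mathcal X)^{1/p}. \tag{3}
$$
In particular, (2) has a minimizer.

2. The discrete Landau–Kolmogorov inequality [16] is
$$
\|Dv\|_p\le C\|v\|_p^{1-1/s}\|D^sv\|_p^{1/s}. \tag{4}
$$
For $s=2$, optimize $\|\Delta v\|_p\le2\|v\|_p/h+h\|\Delta^2v\|_p$ over integers $h\ge1$. The general case follows by iteration.

3. If $\mathcal X_n\to u$ in $L^2$, then
$$
\rho_i(u)\le\liminf\rho_i(\mathcal X_n),\qquad E(u)\le\liminf E(\mathcal X_n). \tag{5}
$$
Indeed, singular values are continuous, and difference quotients converge in the sense of distributions. The same inequalities hold for sequences of functions.

Our first tool is a Tucker decomposition in which every factor column has a definite frequency.

**Lemma 1.** *Suppose that $\rho_i(\mathcal X)\le R$ for all $i$. There is a decomposition*

$$
\mathcal X=\sum_{a}G_a\,\varphi_{1,a_1}\otimes\cdots\otimes\varphi_{m,a_m},\qquad 1\le a_i\le\rho_i(\mathcal X),
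$$

*with $\|\varphi_{i,b}\|_p=1$, whose frequencies $k_{i,b}:=\|D^s\varphi_{i,b}\|_p^{1/s}\in[0,2n]$ satisfy*

$$
|G_a|\le C_R\|\mathcal X\|_p,\qquad |G_a|\,k_{i,a_i}^s\le C_RE_p(\mathcal X)^{1/p}. \tag{6}
$$

*For $p=2$, the vectors $\varphi_{i,b}$ in each mode can be chosen orthonormal, with orthogonal images under $D^s$. Then*

$$
\|\mathcal X\|^2=\sum_aG_a^2,\qquad E(\mathcal X)=\sum_aG_a^2\sum_ik_{i,a_i}^{2s}. \tag{7}
$$

*Proof.* Work on the column space of $X_{(i)}$. By John's theorem, the norm $\|v\|_p$ and the seminorm $\|D^sv\|_p$ are within a factor $\sqrt R$ of Euclidean ones. Diagonalize the two quadratic forms simultaneously, and normalize the basis. For $v=\sum_bt_b\varphi_{i,b}$ we get

$$
|t_b|\le C_R\|v\|_p,\qquad |t_b|k_{i,b}^s\le C_R\|D^sv\|_p.
$$

By the Hahn–Banach theorem, there are vectors $\psi_{i,b},\psi'_{i,b}$ of dual norm at most $C_R$ such that $\langle\psi_{i,b},v\rangle=t_b$ and $\langle\psi'_{i,b},D^sv\rangle=t_bk_{i,b}^s$ on this space.

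Pair $\mathcal X$ with $\bigotimes_l\psi_{l,a_l}$. Pair $\mathcal X\times_iD^s$ with the same product, using $\psi'_{i,a_i}$ in position $i$. Hölder's inequality gives (6). For $p=2$, diagonalize the original forms, which gives (7). ∎

The next lemma is the Jackson–Stechkin construction [17] on the cycle.

**Lemma 2.** *For every integer $K\ge1$, there is a circulant matrix $\Pi_K$ of rank at most $CK$, with entries bounded by $CK/n$, such that*

$$
\|\Pi_Kv\|_p\le C\|v\|_p,\qquad \|v-\Pi_Kv\|_p\le CK^{-s}\|D^sv\|_p.
$$

*Proof.* For $K>n$, take the identity. Otherwise, let $\Lambda$ be the probability distribution on $\mathbb Z_n$ proportional to $(\sin(\pi Ky/n)/\sin(\pi y/n))^{2s+2}$. It is a trigonometric polynomial of degree at most $(s+1)K$. For $|y|\le n/2$, it satisfies

$$
\Lambda(y)\le C(K/n)\min\{1,n/(K|y|)\}^{2s+2}.
$$

With $T$ the cyclic shift, set $\Pi_K=I-\sum_y\Lambda(y)(I-T^y)^s$. This is a fixed linear combination of the matrices $\sum_y\Lambda(y)T^{jy}$, $1\le j\le s$. Multiplication by $j$ on $\mathbb Z_n$ is at most $j$-to-one, so the rank and entry bounds follow. Each of these matrices is an $\ell_p$ contraction. Finally, $\|(I-T^y)^sv\|_p\le(|y|/n)^s\|D^sv\|_p$ and $\sum_y\Lambda(y)|y|^s\le C(n/K)^s$. ∎

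To measure a tensor on the samples, put

$$
[\mathcal X]_\Omega=\Big(\frac1N\sum_{j=1}^N|\mathcal X(x^j)|^{p/(2m)}\Big)^{2m/p}.
$$

**Lemma 3.** *With probability at least $1-C/N$, all vectors $\varphi_i$ with $\|\varphi_i\|_p=1$ and frequencies $k_i=\|D^s\varphi_i\|_p^{1/s}$ satisfy*

$$
[\varphi_1\otimes\cdots\otimes\varphi_m]_\Omega\le C\prod_{i=1}^m(1+k_i/N)^{1/p}. \tag{8}
$$

*Proof.* Let $M=\min\{n,N\}$. Divide $\mathbb Z_n$ into $M$ arcs with lengths between $n/(2M)$ and $2n/M$. Fix a mode $i$, and let $N_A$ count the samples with $x_i^j\in A$.

The sum $\sum_AN_A^2$ counts ordered pairs of samples in a common arc. Its mean is at most $3N^2/M$. Disjoint pairs are independent, so its variance is at most $CN^3/M^2$. Hence, with probability at least $1-C/N$, we have $\sum_AN_A^2\le4N^2/M$ in every mode.

On an arc, the maximum of $|\varphi_i|^p$ is at most its mean plus its total variation. By Hölder's inequality and (4),

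$$
\frac1M\sum_A\max_A|\varphi_i|^p\le2+\frac{2p}{M}\|D\varphi_i\|_p\le C(1+k_i/N).
$$

When $M=n$, the last step uses $k_i\le2n$. The Cauchy–Schwarz inequality now gives

$$
\frac1N\sum_j|\varphi_i(x_i^j)|^{p/2}\le C(1+k_i/N)^{1/2}.
$$

Hölder's inequality over the $m$ modes proves (8). ∎

## 3 | THE ORDER OF THE SAMPLING THRESHOLD

The error scale in this section is

$$
\varepsilon=\begin{cases}N^{-s},&ps\ge m,\\ \max\{N^{-s},\ (N_*/N)^{m/p}\},&ps<m.\end{cases}
$$

Thus $\varepsilon\to0$ exactly when $N/N_*\to\infty$.

We use two results from learning theory. First, if $P_x$ are polynomials of bounded degree on $\mathbb R^d$, the sets $\{x:P_x(w)>0\}$, $w\in\mathbb R^d$, have VC dimension $O(d)$, by Warren's bound [18]. Second, for a family of VC dimension $V$, the largest difference between empirical frequency and probability is at most $C\sqrt{V/N}+t$, with probability at least $1-e^{-2Nt^2}$. This is Theorem 8.3.23 of Reference 19, combined with the bounded differences inequality.

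**Theorem 1.** *Fix $R\ge1$ and $0<\delta<1$. There is $C=C(m,s,p,R,\delta)$ such that, for all $n$ and $N$, the following holds with probability at least $1-C/N$. Every tensor $\mathcal Z$ with $P_\Omega(\mathcal Z)=0$ and all Tucker ranks at most $R$ satisfies*

$$
|\mathcal Z(x)|\le C\varepsilon\,E_p(\mathcal Z)^{1/p}\quad\text{for all but }\delta n^m\text{ indices }x, \tag{9}
$$

$$
\|\mathcal Z\|_p\le(\delta+C\varepsilon)\,E_p(\mathcal Z)^{1/p}. \tag{10}
$$

*Proof.* If $E_p(\mathcal Z)=0$, then $\mathcal Z$ is constant and hence zero. So assume $E_p(\mathcal Z)=1$. We may also assume that $N$ is large. Put $K=\lfloor c_0N\rfloor$, and let $\mathcal Z_0$ be obtained by applying $\Pi_K$ to $\mathcal Z$ in every mode.

The tensor $\mathcal Z_0$ has a Tucker decomposition with factor columns in the fixed range of $\Pi_K$. Its entries are therefore polynomials of degree $m+1$ in at most $R^m+CmRK$ parameters. The sets $\{x:\mathcal Z_0(x)^2>t\}$, over all $\mathcal Z$ and $t$, have VC dimension at most $C(1+K)$. Choose $c_0$ small. Then, with probability at least $1-C/N$, the empirical frequency of every such set is within $\delta/3$ of its probability. Assume this event and that of Lemma 3.

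Write

$$
\mathcal Z-\mathcal Z_0=\sum_{i=1}^m\mathcal Z_i,\qquad \mathcal Z_i=\mathcal Z\times_1\Pi_K\cdots\times_{i-1}\Pi_K\times_i(I-\Pi_K).
$$

Each $\mathcal Z_i$ has ranks at most $R$. Since circulant matrices commute, Lemma 2 gives $\|\mathcal Z_i\|_p\le CN^{-s}$ and $E_p(\mathcal Z_i)\le C$.

Expand each $\mathcal Z_i$ by Lemma 1. Consider one term, and let $k\le2n$ be its largest frequency. By (6) and (8), its value of $[\,\cdot\,]_\Omega$ is at most

$$
C\min\{N^{-s},k^{-s}\}(1+k/N)^{m/p}\le C\varepsilon.
$$

For $k\le N$ this is immediate. For $k>N$, the left side is at most $CN^{-s}(k/N)^{m/p-s}$, which is also at most $C\varepsilon$.

There are at most $mR^m$ terms. Markov's inequality gives $|\mathcal Z-\mathcal Z_0|\le C\varepsilon$ at all but $\delta N/3$ samples. Since $\mathcal Z$ vanishes at the samples, $|\mathcal Z_0|\le C\varepsilon$ there. The uniform deviation bound then gives $|\mathcal Z_0|\le C\varepsilon$ outside a fraction $2\delta/3$ of all entries. Also $\|\mathcal Z-\mathcal Z_0\|_p\le CN^{-s}$, so $|\mathcal Z-\mathcal Z_0|\le C\varepsilon$ outside a fraction $\delta/3$. This proves (9).

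For (10), use (9) with a smaller number $\delta'$. Applying $\Pi_L$ in every mode gives a tensor with entries at most $CL^m\|\mathcal Z\|_p$, within $\ell_p$ distance $CL^{-s}$ of $\mathcal Z$. Using this approximation on the exceptional set, we obtain

$$
\|\mathcal Z\|_p\le C_{\delta'}\varepsilon+C(\delta')^{1/p}L^m\|\mathcal Z\|_p+CL^{-s}.
$$

Choose $L$ with $CL^{-s}\le\delta/2$, and then $\delta'$ with $C(\delta')^{1/p}L^m\le1/2$. ∎

*Remark* 1. For $R\ge2$, small $\delta$ and $N\le c_0n$, the order of $\varepsilon$ in (9) is optimal for every $\Omega$. To obtain $N^{-s}$, divide the first axis into $2N$ arcs and put smooth bumps on those containing no sample coordinate. For $ps<m$, let $A_i$ be the set of sampled coordinates in mode $i$. Then $1-\mathbf 1_{A_1}\otimes\cdots\otimes\mathbf 1_{A_m}$ vanishes on $\Omega$, equals one on most entries, and has energy at most $C(N/N_*)^m$.

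The exceptional set is also necessary. One product bump in an unobserved cube of relative side about $N^{-1/m}$ has $\|\mathcal Z\|_p\ge c_0N^{-s/m}E_p(\mathcal Z)^{1/p}$.

Call the coordinate $x_i^j$ *private* if no other sample has the same $i$th coordinate. Different modes are independent, so

$$
\mathbb P(\text{some sample has no private coordinate})\le N(N/n)^m. \tag{11}
$$

If $ps<m$ and $N=O(N_*)$, this probability is $O(n^{1-ps-ps/m})$ and tends to zero.

**Theorem 2.** *Let $\widehat{\mathcal X}$ denote any minimizer of (2).*

*(a) Suppose that $J(\overline{\mathcal X})\le B$, and fix $0<\delta<1$. With probability at least $1-C/N$, we have $|\widehat{\mathcal X}-\overline{\mathcal X}|\le C\varepsilon$ outside a fraction $\delta$ of the entries, and $\|\widehat{\mathcal X}-\overline{\mathcal X}\|_p\le\delta+C\varepsilon$. Here $C=C(m,s,p,\beta,B,\delta)$. In particular, under Assumption 1, the $\ell_p$ error tends to zero in probability if $N/N_*\to\infty$.*

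*(b) Under Assumption 1, suppose that $ps<m$ and $N/N_*\to0$. Then, in probability, the $\ell_p$ distance from $\widehat{\mathcal X}$ to the constant tensors tends to zero. In particular, the error stays away from zero.*

*Proof.* (a) Since $J(\widehat{\mathcal X})\le B$, the difference $\mathcal Z=\widehat{\mathcal X}-\overline{\mathcal X}$ has ranks at most $2B$ and $E_p(\mathcal Z)^{1/p}\le2(B/\beta)^{1/p}$. Apply Theorem 1 with a suitably smaller $\delta$.

(b) By (11), we may choose one private coordinate for each sample. Define vectors $v_1,\dots,v_m$ by putting the observed value at each chosen coordinate, one at every other sampled coordinate, and zero elsewhere. Then $\mathcal Y=v_1\otimes\cdots\otimes v_m$ is feasible.

Each $v_i$ has at most $N$ nonzero entries, all bounded. Hence

$$
E_p(\mathcal Y)\le Cn^{ps}(N/n)^m=C(N/N_*)^m\to0,
$$

and $J(\widehat{\mathcal X})\le m+o(1)$. A nonzero tensor has rank sum at least $m$, so $E_p(\widehat{\mathcal X})\to0$. Now use (3). ∎

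*Remark* 2. Each term of (2) alone needs more samples. If $N=o(n)$, almost every slice is unobserved. Setting those slices to zero does not raise any rank, so (1) has a minimizer that vanishes on almost all entries. If only $E_p$ is minimized, the feasible tensor $P_\Omega(\overline{\mathcal X})$ has energy at most $CNn^{ps-m}$. The minimizers are then nearly constant whenever $N=o(n^{m-ps})$.

## 4 | REFORMULATION AT THE THRESHOLD

In this section, $p=2$ and Assumption 1 holds. In Sections 4.1 and 4.2 we also assume that

$$
2s<m,\qquad N/N_*\to c\in(0,\infty).
$$

### 4.1 | The limit problem

For a finitely supported sequence $\phi:\mathbb Z\to\mathbb R$, write $A(\phi)=\sum_z|\Delta^s\phi(z)|^2$ and $B(\phi)=\sum_z\phi(z)^2$. The least cost of a spike with the same profile in every mode is

$$
\kappa=\inf_{\phi(0)=1}\ mA(\phi)B(\phi)^{m-1}. \tag{12}
$$

This constant is explicit. By the arithmetic–geometric mean inequality,

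$$
mAB^{m-1}=(1-1/m)^{m-1}\min_{\mu>0}\mu^{1-m}(A+\mu B)^m.
$$

By Parseval's identity and the Cauchy–Schwarz inequality, $\inf_{\phi(0)=1}(A+\mu B)=1/g(\mu)$, with $g$ as below. Therefore

$$
\kappa=\frac{(1-1/m)^{m-1}}{\sup_{\mu>0}\mu^{m-1}g(\mu)^m},\qquad 
g(\mu)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{dt}{\mu+|2\sin(t/2)|^{2s}}. \tag{13}
$$

Since $g(\mu)\le C\min\{\mu^{1/(2s)-1},\mu^{-1}\}$ and $2s<m$, we have $\kappa>0$.

For a vector $q$ of $m$ positive integers, put

$$
|q|=\sum_iq_i,\qquad \theta(q)=\frac{\max_iq_i}{\prod_iq_i}.
$$

**Definition 2.** For $u\in H^s(\mathbb T^m)$ of finite Tucker rank with $u\ne f$, define

$$
J_c(u)=J(u)+\min_q\Big\{|q|+\beta\kappa c^m\,\theta(q)\,\|f-u\|_{2/m}^2\Big\}. \tag{14}
$$

Also set $J_c(f)=J(f)$.

The vector $q$ is the rank spent on spikes. The last term in (14) is the counterpart of the strange term of Reference 14. Here it is nonlocal and nonconvex.

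### 4.2 | Convergence analysis

As usual in variational convergence, we prove a lower bound for all feasible sequences and then construct a sequence that attains it.

Let $\ell=\sqrt{n/N}$, so that $\ell\to\infty$. A sample is *isolated* if, in every mode, its coordinate is at cyclic distance greater than $\ell$ from those of all other samples. A given sample fails to be isolated with probability at most $mN(2\ell+1)/n$, which tends to zero.

Call a sequence of sample sets *regular* if it has the following properties.

- The conclusions of Lemma 3 and of Theorem 1, with $\delta=1/2$ and each fixed $R$, hold for all large $n$.
- The empirical measures of the points $x^j/n$ converge weakly to Lebesgue measure.
- All but $o(N)$ samples are isolated.

Every subsequence of the random sample sets has a further subsequence that is almost surely regular.

**Lemma 4.** *Let the sample sets be regular, and let $\mathcal X_n$ be feasible for (2) with $J(\mathcal X_n)$ bounded. Then a subsequence converges in $L^2$ to a function $u$ such that*

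$$
J_c(u)\le\liminf J(\mathcal X_n).
$$

*Proof.* Pass to a subsequence attaining the lower limit, on which the ranks are constant. By (10), $\|\mathcal X_n\|$ is bounded. Use the orthonormal decomposition of Lemma 1.

After a further extraction, the coefficients converge and every factor column has one of three types:

- *low*, if its frequency $k$ is bounded;
- *intermediate*, if $k\to\infty$ and $k/n\to0$;
- *high*, if $k/n$ has a positive limit.

Let $\sigma_i$ and $h_i$ count the low and high columns in mode $i$. Write

$$
\mathcal X_n=\mathcal U_n+\mathcal Y_n+\mathcal W_n,
$$

where $\mathcal U_n$ collects the terms with only low columns, and $\mathcal Y_n$ those with only high columns. By (7),

$$
J(\mathcal X_n)\ge\sum_i(\sigma_i+h_i)+\beta E(\mathcal U_n)+\beta E(\mathcal Y_n). \tag{15}
$$

*Step 1: the smooth part.* By (4), a low column satisfies $|\varphi(x)-\varphi(y)|\le C(|x-y|/n)^{1/2}$. By the Arzelà–Ascoli theorem, we may assume that $\mathcal U_n$ converges uniformly to a continuous function $u$ with $\rho_i(u)\le\sigma_i$. Every other term has a frequency tending to infinity, so (7) gives $\mathcal X_n\to u$ in $L^2$. If $u=f$, the claim follows from (5). Assume from now on that $u\ne f$.

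*Step 2: the mixed terms.* Consider a term of $\mathcal W_n$, with frequencies $k_1,\dots,k_m$. Their maximum $k$ tends to infinity, and their minimum $k_{\min}$ is $o(n)$. By (7) and (8), the square of its value of $[\,\cdot\,]_\Omega$ is at most

$$
Ck^{-2s}\prod_i(1+k_i/N).
$$

Expand the product, and consider a summand containing $t$ of the factors $k_i/N$.

- If $t=0$, it is $O(k^{-2s})$.
- If $1\le t\le2s$, it is $O(1/N)$.
- If $2s<t<m$, it is $O(n^{t-2s}/N^t)=O(n^{-2s(1-t/m)})$.
- If $t=m$, it is $O(k_{\min}k^{m-1-2s}/N^m)=O(k_{\min}/n)$, because $m-1-2s\ge0$.

All these quantities tend to zero. Thus $\mathcal W_n=o(1)$ at all but $o(N)$ samples.

Let $I$ index the isolated samples. Feasibility and equidistribution now give

$$
\liminf\frac1N\sum_{j\in I}|\mathcal Y_n(x^j)|^{2/m}\ge\int_{\mathbb T^m}|f-u|^{2/m}>0. \tag{16}
$$

In particular, $h_i\ge1$ for every $i$.

*Step 3: a sharp inequality in one mode.* Let $v$ lie in the span of the high columns of mode $i$. Then $\|v\|\le C\|\Delta^sv\|$.

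For $j\in I$, let $\chi_j$ be the tent function of height one and half-width $\ell/3$ centered at $x_i^j$. For large $n$, the supports of these functions are disjoint even after enlargement by $s$. We may regard each $\chi_jv$ as a sequence on $\mathbb Z$. Pointwise,

$$
|\Delta^s(\chi_jv)(x)-\chi_j(x)\Delta^sv(x)|\le\frac C\ell\sum_{t=0}^s|v(x+t)|.
$$

Consequently,

$$
\sum_{j\in I}A(\chi_jv)\le(1+o(1))\,n\|\Delta^sv\|^2,\qquad \sum_{j\in I}B(\chi_jv)\le n\|v\|^2.
$$

By (12), $v(x_i^j)^2\le(m/\kappa)^{1/m}A(\chi_jv)^{1/m}B(\chi_jv)^{1-1/m}$. Summing with Hölder's inequality yields

$$
\sum_{j\in I}v(x_i^j)^2\le\gamma_n\|D^sv\|^{2/m}\|v\|^{2-2/m},\qquad 
\gamma_n=(1+o(1))(m/\kappa)^{1/m}N_*. \tag{17}
$$

The term $o(1)$ is uniform in $v$.

*Step 4: the cost of the spikes.* Relabel the modes so that $h_1=\max_ih_i$. Write

$$
\mathcal Y_n=\sum_{a=(a_2,\dots,a_m)}y_a\otimes\varphi_{2,a_2}\otimes\cdots\otimes\varphi_{m,a_m},
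$$

where only high columns occur and each $y_a$ lies in the high span of mode one. Put $\pi_a=\prod_{i\ge2}k_{i,a_i}^{2s/m}$, and define

$$
P_1(j)=\sum_a\pi_a\,y_a(x_1^j)^2,\qquad 
P_i(j)=\sum_{b\ \mathrm{high}}k_{i,b}^{-2s/m}\varphi_{i,b}(x_i^j)^2\quad(i\ge2).
$$

The Cauchy–Schwarz inequality gives $\mathcal Y_n(x^j)^2\le\prod_iP_i(j)$. By (17), $\sum_{j\in I}P_i(j)\le\gamma_nh_i$ for $i\ge2$. By (17) and the arithmetic–geometric mean inequality,

$$
\sum_{j\in I}P_1(j)\le\frac{\gamma_n}{m}\sum_a\Big(\|D^sy_a\|^2+\sum_{i\ge2}k_{i,a_i}^{2s}\|y_a\|^2\Big)=\frac{\gamma_n}{m}E(\mathcal Y_n).
$$

Hölder's inequality over the modes therefore gives

$$
\Big(\sum_{j\in I}|\mathcal Y_n(x^j)|^{2/m}\Big)^m\le\prod_{i=1}^m\sum_{j\in I}P_i(j)\le(1+o(1))\frac{N_*^m}{\kappa\,\theta(h)}E(\mathcal Y_n).
$$

Together with (16), this shows that

$$
\liminf E(\mathcal Y_n)\ge\kappa c^m\theta(h)\|f-u\|_{2/m}^2.
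$$

Insert this in (15), apply (5) to $\mathcal U_n$, and take $q=h$ in (14). ∎

For the matching construction, recall that unit norm tight frames exist in all sizes [20]. That is, for $Q\ge d$ there are unit vectors $w_1,\dots,w_Q\in\mathbb R^d$ with $\sum_bw_bw_b^T=(Q/d)I$.

**Lemma 5.** *For every $u$ in the domain of $J_c$ and every $\eta>0$, the optimal value of (2) is at most $J_c(u)+\eta$ with probability tending to one.*

*Proof.* For $u=f$, use $\overline{\mathcal X}$. Otherwise, fix $q$ attaining the minimum in (14). Convolution with a product of Fejér kernels does not increase the ranks or the energy, and approximates $u$ in $L^2$. Hence it suffices to attain the expression in (14), with this $q$, for smooth $u$.

Put

$$
\mathcal U_n(x)=u(x/n),\qquad y_j=(f-u)(x^j/n),\qquad F=\int_{\mathbb T^m}|f-u|^{2/m}.
$$

Relabel the modes so that $Q:=q_1=\max_iq_i$. In each $\mathbb R^{q_i}$, choose a unit norm tight frame $w_{i,1},\dots,w_{i,Q}$. In mode one this is an orthonormal basis. Let $b(j)\in\{1,\dots,Q\}$ be congruent to $j$ modulo $Q$. Fix a finitely supported $\phi$ with $\phi(0)=1$ that nearly attains (12).

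By (11), we may assume that every sample has a private coordinate. Define maps $V_i:\mathbb Z_n\to\mathbb R^{q_i}$ as follows.

- For an isolated sample $j$, choose numbers $\alpha_{j,i}$ of absolute value $|y_j|^{1/m}$ whose product over $i$ is $y_j$. Set $V_i(x_i^j+z)=\alpha_{j,i}\phi(z)w_{i,b(j)}$ for $z$ in the support of $\phi$.
- For each remaining sample, choose one private coordinate $x_i^j$, and set $V_i(x_i^j)=y_jw_{i,1}$. At all other coordinates of these samples, set $V_i=w_{i,1}$.
- Set $V_i=0$ elsewhere.

Since $\ell\to\infty$, these rules are consistent for large $n$. Let

$$
v_{i,b}(x)=V_i(x)^Tw_{i,b},\qquad \mathcal Y=\sum_{b=1}^Qv_{1,b}\otimes\cdots\otimes v_{m,b}.
$$

Then $\rho_i(\mathcal Y)\le q_i$. Orthogonality in mode one leaves only one summand at each sample, and this summand equals $y_j$. Thus $\mathcal U_n+\mathcal Y$ is feasible and has rank sum at most $|\rho(u)|+|q|$.

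The vectors $v_{1,b}$ have disjoint supports, as do their images under $D^s$. Therefore

$$
E(\mathcal Y)=\sum_{b=1}^Q\sum_{i=1}^m\|D^sv_{i,b}\|^2\prod_{l\ne i}\|v_{l,b}\|^2.
$$

In probability, there are only $o(N)$ nonisolated samples, and the values assigned to them are bounded. The law of large numbers in each residue class and the tight frame identity give

$$
\frac nN\|v_{i,b}\|^2\to\frac{F}{q_i}B(\phi),\qquad 
\frac{n^{1-2s}}N\|D^sv_{i,b}\|^2\to\frac{F}{q_i}A(\phi)
$$

in probability. It follows that $\|\mathcal Y\|\to0$ and

$$
E(\mathcal Y)\to mA(\phi)B(\phi)^{m-1}c^m\theta(q)F^m.
$$

Since $u$ is smooth, summation by parts bounds the cross term in $E(\mathcal U_n+\mathcal Y)$ by $C\|\mathcal Y\|$. Finally, $E(\mathcal U_n)\to E(u)$ and $F^m=\|f-u\|_{2/m}^2$. Choosing $\phi$ sufficiently close to optimal proves the lemma. ∎

**Theorem 3.** *Under Assumption 1, suppose that $p=2$, $2s<m$ and $N/N_*\to c\in(0,\infty)$. Then $J_c$ attains its minimum, and the optimal value of (2) converges to $\min J_c$ in probability. Uniformly over the minimizers of (2), their $L^2$ distance from the set of minimizers of $J_c$ tends to zero in probability.*

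*Proof.* From any subsequence, choose a further one along which, almost surely, the samples are regular and the upper limit of the optimal values is at most $\inf J_c$. Lemma 5 permits this choice.

By Lemma 4, every further subsequence of minimizers has an $L^2$ limit point $u$ with

$$
J_c(u)\le\liminf J(\widehat{\mathcal X})\le\inf J_c.
$$

Thus $u$ is a minimizer, and both convergence statements hold almost surely along the chosen subsequence. This implies convergence in probability along the full sequence. ∎

### 4.3 | The exact threshold

For $2s<m$, define $c_*$ by

$$
c_*^m=\sup_{u\ne f,\ q}\ \frac{J(f)-J(u)-|q|}{\beta\kappa\,\theta(q)\,\|f-u\|_{2/m}^2}, \tag{18}
$$

where $u$ and $q$ range as in Definition 2.

To obtain a rate above the threshold, we use the mixed norm

$$
\|\mathcal X\|_{\rm mix}=\|\mathcal X\times_1H\cdots\times_mH\|,\qquad H=\big(I+(D^s)^TD^s\big)^{1/2}.
$$

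The following lemma is a discrete form of known sampling results for mixed Sobolev spaces [21]. We include a proof because uniformity in $n$ is needed.

**Lemma 6.** *For $N\ge2$, with probability at least $1-C/N$, every $\mathcal Z$ with $P_\Omega(\mathcal Z)=0$ satisfies*

$$
\|\mathcal Z\|\le C\Big(\frac{\log^mN}{N}\Big)^s\|\mathcal Z\|_{\rm mix}.
$$

*Proof.* Let $e_\xi$ be the characters of $\mathbb Z_n^m$, with $|\xi_i|\le n/2$. In this basis, $\|\cdot\|_{\rm mix}^2$ has weights $\mu_\xi\ge\prod_i\max\{1,|\xi_i|\}^{2s}$, and $\mu_0=1$.

Set $t=(C_1\log^mN/N)^{2s}$ with $C_1$ large. We may assume $t\le1/2$, since $\|\mathcal Z\|\le\|\mathcal Z\|_{\rm mix}$. Define the vector

$$
z(x)=\big(\overline{e_\xi(x)}\,(1+t\mu_\xi)^{-1/2}\big)_\xi,\qquad \Gamma=\mathbb E\,z(x)z(x)^*.
$$

The matrix $\Gamma$ is diagonal, with operator norm in $[2/3,1]$. At most $CL\log^{m-1}(2L)$ indices satisfy $\prod_i\max\{1,|\xi_i|\}\le L$. Dyadic summation gives

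$$
z(x)^*z(x)=d:=\operatorname{tr}\Gamma\le Ct^{-1/(2s)}\log^{m-1}(1/t)\le\frac{CN}{C_1\log N}.
$$

Let $\Gamma_N=N^{-1}\sum_jz(x^j)z(x^j)^*$. The centered summands have norm at most $Cd/N$, and their total variance is at most $d\Gamma/N$. The intrinsic dimension matrix Bernstein inequality (Theorem 7.3.1 of Reference 22) gives

$$
\mathbb P\big(\|\Gamma_N-\Gamma\|_{\rm op}>1/2\big)\le Cd\,e^{-c_0N/d}\le C/N.
$$

Write $\mathcal Z(x)=z(x)^*b$. Since $b^*\Gamma_Nb=0$, outside this event we have

$$
\|\mathcal Z\|^2=b^*(\Gamma-\Gamma_N)b\le\tfrac12b^*b=\tfrac12\big(\|\mathcal Z\|^2+t\|\mathcal Z\|_{\rm mix}^2\big).
$$

This proves the claim. ∎

**Theorem 4.** *Let $p=2$, and let Assumption 1 hold.*

*(a) If $2s<m$, then $0<c_*<\infty$.*

*(b) If $2s<m$ and $\limsup N/n^{1-2s/m}<c_*$, there is $\eta>0$ such that, with probability tending to one, every minimizer of (2) satisfies $\|\widehat{\mathcal X}-\overline{\mathcal X}\|\ge\eta$.*

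*(c) Suppose either that $2s<m$ and $\liminf N/n^{1-2s/m}>c_*$, or that $2s\ge m$ and $N\to\infty$. Then, with probability tending to one, every minimizer of (2) satisfies*

$$
\rho(\widehat{\mathcal X})=\rho(f),\qquad \|\widehat{\mathcal X}-\overline{\mathcal X}\|\le C\Big(\frac{\log^mN}{N}\Big)^s,
$$

*where $C$ depends only on $f,\beta,m,s$.*

*Proof.* (a) The choice $u=0$, $q=(1,\dots,1)$ gives a positive quotient in (18), since $|\rho(f)|\ge m$ and $E(f)>0$.

Suppose that the quotient tends to infinity along a sequence $(u_l,q_l)$. The numerators are then positive and at most $J(f)$. Hence $J(u_l)$ and $q_l$ are bounded, and $\|f-u_l\|_{2/m}\to0$. The functions $u_l-\operatorname{mean}u_l$ are bounded in $H^s$, and so are precompact in $L^2$. Convergence in measure to $f$ bounds the means, so $u_l\to f$ in $L^2$. By (5), the numerators have upper limit at most $-m$, a contradiction.

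(b) Choose $c$ strictly between $\limsup N/N_*$ and $c_*$. By (18), some $u$ has $J_c(u)<J(f)$. Adding independent samples until there are $\lfloor cN_*\rfloor$ can only increase the optimal value. Lemma 5 therefore gives $J(\widehat{\mathcal X})\le J(f)-\eta'$ with probability tending to one, for some $\eta'>0$.

By (5), there is $\eta>0$ such that, for large $n$, every tensor within $\eta$ of $\overline{\mathcal X}$ has objective greater than $J(f)-\eta'$. This proves (b).

(c) We first show that the minimizers converge to $f$ in probability. For $2s\ge m$, this is Theorem 2(a).

For $2s<m$, choose $c$ strictly between $c_*$ and $\liminf N/N_*$, and keep only the first $\lfloor cN_*\rfloor$ samples. The tensors $\widehat{\mathcal X}$ remain feasible, and $\limsup J(\widehat{\mathcal X})\le J(f)$. Along regular subsequences, Lemma 4 gives limit points $u$ with $J_c(u)\le J(f)$. But (18) gives $J_c(u)>J(f)$ for every $u\ne f$. Thus $\widehat{\mathcal X}\to f$ in probability.

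By (5), with probability tending to one, $\rho_i(\widehat{\mathcal X})\ge\rho_i(f)$ and $\beta E(\widehat{\mathcal X})\ge\beta E(f)-1/3$. Also $J(\widehat{\mathcal X})\le J(f)+1/3$. Ranks are integers, so $\rho(\widehat{\mathcal X})=\rho(f)$.

Regard the unfoldings as integral operators. The nonzero singular values for $\widehat{\mathcal X}$ now converge to those for $f$, and are bounded below by some $\sigma>0$ depending on $f$. If $\sigma_b$ and $u_b$ are the singular values and left singular vectors in mode $i$, then

$$
\|\widehat{\mathcal X}\times_iD^s\|^2=\sum_b\sigma_b^2\|D^su_b\|^2.
$$

This is the familiar way in which singular vectors inherit smoothness [23]. Every unit vector in their span thus satisfies $\|D^sv\|^2\le E(\widehat{\mathcal X})/\sigma^2$. It follows that

$$
\|\widehat{\mathcal X}\|_{\rm mix}^2\le\big(1+E(\widehat{\mathcal X})/\sigma^2\big)^m\|\widehat{\mathcal X}\|^2\le C.
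$$

The mixed norm of $\overline{\mathcal X}$ is also bounded. Apply Lemma 6 to the difference, using all $N$ samples. ∎

*Remark* 3. Suppose that $f$ has rank one and $\beta E(f)\le1$. Only $u=0$ and $q=(1,\dots,1)$ give a positive numerator in (18), so

$$
c_*=\Big(\frac{E(f)}{\kappa\|f\|_{2/m}^2}\Big)^{1/m}.
$$

For $s=1$ and $m=3$, we have $g(\mu)=(\mu(\mu+4))^{-1/2}$, and (13) gives $\kappa=8/\sqrt3$. For $f(t)=\prod_{i=1}^3\cos(2\pi t_i)$ and $\beta\le2/(3\pi^2)$, the asymptotic transition is at approximately $4.1\,n^{1/3}$ samples. Either prior alone needs at least order $n$.

## 5 | SMOOTHING THE FACTOR MATRICES

We now move the quadratic penalty to the factor matrices, following Reference 3. That article controls the scale of the core and factors by $\ell_1$ penalties, whereas we use Frobenius penalties. For $V\in\mathbb R^{n\times n}$, put $\|V\|^2=n^{-1}\|V\|_F^2$, where $\|\cdot\|_F$ is the unnormalized Frobenius norm. Consider

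$$
\begin{aligned}
\min_{\mathcal G,V_1,\dots,V_m}\quad&\sum_i\operatorname{rank}(V_i)+\beta\Big(\|\mathcal G\|_F^2+\sum_i\big(\|V_i\|^2+\|D^sV_i\|^2\big)\Big),\\
\text{s.t.}\quad&P_\Omega(\mathcal G\times_1V_1\cdots\times_mV_m)=P_\Omega(\overline{\mathcal X}),
\end{aligned} \tag{19}
$$

with a full size core $\mathcal G$. The objective is coercive and lower semicontinuous, so a minimizer exists.

**Theorem 5.** *Under Assumption 1, for all $n$ and all $N\ge2$, the following holds with probability at least $1-C/N$. The tensor $\widehat{\mathcal X}$ represented by any minimizer of (19) satisfies*

$$
\|\widehat{\mathcal X}-\overline{\mathcal X}\|\le C\Big(\frac{\log^mN}{N}\Big)^s,
$$

*where $C$ depends only on $f,\beta,m,s$.*

*Proof.* The function $f$ has a Tucker decomposition with smooth factors. Sampling these factors, reducing them to at most $n$ columns by an orthogonal change of basis if necessary, and padding with zeros gives a feasible point. Its objective is bounded independently of $n$.

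Hence $\|\mathcal G\|_F$ and all $\|HV_i\|$ are bounded at every minimizer. Therefore

$$
\|\widehat{\mathcal X}\|_{\rm mix}\le\|\mathcal G\|_F\prod_i\|HV_i\|\le C.
$$

Apply Lemma 6 to $\widehat{\mathcal X}-\overline{\mathcal X}$. ∎

The replacement is therefore more than a computational convenience. If $2s<m$, $N\to\infty$ and $N=o(n^{1-2s/m})$, the solutions of (19) converge to $f$, while those of (2) with $p=2$ become nearly constant. In a product of spiky vectors, the small norms of $m-1$ factors can hide the roughness of the remaining factor. Model (19) charges for the roughness of each factor separately. This also shows that the threshold belongs to model (2) and is not an information-theoretic limit.

## 6 | CONCLUSIONS AND FUTURE WORK

We studied the sum of the Tucker ranks together with a periodic difference energy, for noiseless uniform samples of a fixed smooth function of finite Tucker rank. When $ps<m$, the sampling threshold has order $n^{1-ps/m}$. For the quadratic energy, we found the limit problem and the exact constant at which the error drops to the univariate rate, up to logarithms. Smoothing the factor matrices as in (19) removes the threshold.

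Three questions remain. The exact constant for total variation is open, since Lemma 4 uses the orthogonal splitting of a quadratic energy. Ranks growing with $n$ are not covered. It would also be useful to know whether the truncated nuclear norm relaxation of Reference 3, or the points computed by block coordinate descent, have the same thresholds.
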